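\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\DeclareMathOperator{\POT}{POT}
\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Persistence Spheres are Universal: the Optimal Distortion of Linear Representations for Partial Optimal Transport}
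\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear representation of persistence diagrams adds up a feature vector over the points of a diagram. We determine, up to logarithmic factors, how faithfully such a map can reproduce the partial transport distance $\POT_1$ on diagrams with at most $n$ points. For a class of targets that contains all Banach lattices of finite cotype, in particular every $L^p$ with $p<\infty$, and also the nuclear norm, the distortion is at least $c\sqrt n/\log^3n$, with $c$ absolute. Pegoraro's persistence sphere, measured in a first-order Sobolev norm, has distortion $O(\sqrt n\log n)$. The lower bound comes from a differentiation theorem. At almost every point, whatever a Lipschitz feature map detects at small scales is dominated by an explicit norm of the persistence sphere, and this norm is sharp for every configuration. The mechanism is that blow-ups are invariant under the Beurling transform, even when no derivative exists. For $L^1$ targets the answer is exact: in every dimension and for every $n$, no linear embedding of $n$-point clouds has smaller distortion than the sliced Wasserstein distance. We also obtain a version for nonlinear representations. It implies that finite subsets of the planar earth mover's metric do not embed into the nuclear norm with bounded distortion.
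\end{abstract}

\section{Introduction}

Persistence diagrams (PDs) are compared by partial optimal transport, whereas most statistical procedures require vectors. Many vectorizations, including persistence images, kernel mean embeddings, persistence spheres and the embedding behind the sliced Wasserstein distance, have the form
\[
\Phi(\mu)=\int\varphi\,d\mu
\]
for a feature map $\varphi$ with values in a Banach space. These \emph{linear representations} commute with averaging, and their stability is well understood \cite{DL}. The paper \cite{Peg} closes by asking which linearizations are geometrically faithful in addition to being stable. We answer the bi-Lipschitz form of this question.

\paragraph{Faithfulness of linear representations.}
Diagrams with at most $n$ points admit nonlinear bi-Lipschitz embeddings into Hilbert space \cite{BG}. Linear ones do not exist for $n\ge2$, because a Hilbert-valued Lipschitz map has points of differentiability, and near such a point it barely notices the splitting of a double atom; see \cite{AGARD}. Lipschitz maps into $L^1$ may be nowhere differentiable, and here the situation is different. The sliced Wasserstein distance comes from a linear $L^1$ embedding with distortion $O(n^2)$ \cite{CCO}. Multiscale linear embeddings have distortion logarithmic in the resolution \cite{Cha,IT}, and the recent construction of \cite{TEMPLE} loses only logarithms of $n$ and of the distance being measured. The best lower bound we know for all $L^1$ embeddings of $n$-point sets is $\Omega(\log n)$ \cite{GO}, which follows earlier work in \cite{Kis,NS}. Polynomial losses have been established for particular sliced constructions \cite{CFMW,NWS}. These results leave room for a linear representation with logarithmic distortion.

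\paragraph{Persistence spheres.}
The persistence sphere $S(\mu)$ of \cite{Peg} integrates ReLU ridge functions against a signed diagonal augmentation of $\mu$. Its derivative $S'(\mu)$ along meridians records the augmented mass of every half-plane. We show that this half-plane information is all that a stable linear representation can retain at small scales, however its features were designed.

\paragraph{Comparison with \cite{Peg}.}
That paper proves stability, inverse continuity at compactly supported measures and a local H\"older bound for one representation. Our results concern all representations with values in an \emph{admissible} space. This class, defined in Section~\ref{sec:targets}, contains the $L^p$, mixed-norm, Sobolev and Schatten spaces with finite exponents.
\begin{enumerate}
\item \textbf{Universality.} At almost every point, the blow-ups of a Lipschitz feature map are dominated by a norm computed from half-plane masses, which we call the shadow norm (Theorem~\ref{thm:universal}). The constant is absolute, and the bound is sharp for each configuration (Proposition~\ref{prop:converse}).
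\item \textbf{The optimal distortion.} Every linear representation has distortion at least $c\sqrt n/\log^3n$ on diagrams with at most $n$ points, and at least $c\sqrt n$ on measures with at most $n$ atoms. On diagrams, $S'$ achieves $C\sqrt n\log n$ (Theorem~\ref{thm:distortion}).
\item \textbf{Exact optimality of slicing.} The sliced Wasserstein distance minimizes distortion among all linear $L^1$ embeddings of $n$-point clouds in $\R^d$ (Theorem~\ref{thm:L1}).
\item \textbf{Nonlinear representations.} Every stable representation of all diagrams, linear or not, loses a factor $c\sqrt n/\log^3n$ on two diagrams that differ at no more than $2n$ locations (Theorem~\ref{thm:nonlinear}). This extends the qualitative Naor--Schechtman theorem \cite{NS} from $L^1$ to the nuclear norm, a case for which we know of no earlier proof.
\end{enumerate}

\paragraph{Origins of the method.}
We start from metric differentiation \cite{Kir}, in the dual form of \cite{AK}. For $L^1$ targets, the principle that differentiation forces monotone cuts, and hence half-planes, goes back to \cite{CK,LR}. Cuts are not available in our generality. We replace them by differentiation in \emph{complex} directions, which makes the limiting seminorm invariant under a large group of Fourier multipliers. Our hard diagrams are projective images of a checkerboard, and their analysis uses a discrepancy estimate of the type in \cite{BC}; discrepancy was applied to sliced distances in \cite{NWS}. The upper bound is the elementary half of the problem. It combines a Fourier argument in the spirit of \cite{BoG} with the integrality observation of \cite[Lemma~3.3]{TEMPLE}.

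\paragraph{Outline.}
Sections~\ref{sec:measures} and~\ref{sec:targets} introduce the shadow norm and the admissible spaces. Section~\ref{sec:universal} proves universality, and Section~\ref{sec:distortion} derives the distortion bounds. Section~\ref{sec:L1} treats $L^1$, Section~\ref{sec:nonlinear} treats nonlinear maps, and Section~\ref{sec:discussion} lists what remains open.

\section{Measures, Partial Transport and Persistence Spheres}\label{sec:measures}

We write $|\cdot|$ for the Euclidean norm, $d\theta$ for the uniform probability measure on $\Ss^{d-1}$, and $\theta_\#$ for pushforward under $y\mapsto\theta\cdot y$. Lipschitz constants on $\R^d$ are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line. We fix a smooth radial probability density $\gamma$ supported in the unit ball and put $\gamma_r=r^{-d}\gamma(\cdot/r)$.

\subsection{Linear representations}

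Let $X=\{y\in\R^2:y_1<y_2\}$, let $\Delta$ be the diagonal, and let $\pi_\Delta$ be the orthogonal projection onto it. Let $\D_n$ be the set of counting measures on $X$ of mass at most $n$, and $\D=\bigcup_n\D_n$. The distance $\POT_1(\mu,\nu)$ is the least cost of turning $\mu$ into $\nu$, when moving a unit of mass from $x$ to $y$ costs $\|x-y\|_\infty$ and mass may be sent to or taken from $\Delta$.

A \emph{balanced} measure is a compactly supported finite real measure of total mass zero. For such $\eta$, put
\[
\|\eta\|_{\KR}=\sup\Big\{\int f\,d\eta:\ f\text{ is $1$-Lipschitz}\Big\}.
\]
This is the Euclidean $1$-Wasserstein distance between $\eta^+$ and $\eta^-$. With $\mu^{\aug}=\mu-(\pi_\Delta)_\#\mu$, the cross-augmentation inequality of \cite[Section~3]{Peg} reads, after the change of ground norm,
\begin{equation}\label{eq:aug}
\POT_1(\mu,\nu)\le\|\mu^{\aug}-\nu^{\aug}\|_{\KR}\le2\sqrt2\,\POT_1(\mu,\nu).
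\end{equation}
Let $\eta_{x,r}$ be the image of $\eta$ under $y\mapsto x+ry$. We use the same notation for densities. If $\eta$ is balanced and $x\in X$, then
\begin{equation}\label{eq:small}
\POT_1(\eta^+_{x,r},\eta^-_{x,r})\ge r\|\eta\|_{\KR}/\sqrt2\qquad\text{for all small }r.
\end{equation}
Indeed, once the diameter of the configuration is much smaller than its distance from $\Delta$, coupling the two unmatched parts of a partial plan is cheaper than deleting them.

\begin{defi}[Distortion]
A linear representation with values in a Banach space $Y$ is a map $\Phi(\mu)=\int\varphi\,d\mu$ on finitely supported measures, where $\varphi:X\to Y$. Its distortion on a set of measures is the infimum of $b/a$ over all $a,b>0$ such that
\[
a\POT_1(\mu,\nu)\le\|\Phi(\mu)-\Phi(\nu)\|\le b\POT_1(\mu,\nu)
\]
on that set. Distortion of other maps and for other metrics is defined in the same way.
\end{defi}

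The upper inequality, applied to one-point diagrams, shows that $\varphi$ is $b$-Lipschitz.

\subsection{The derivative of a persistence sphere}

The signed lift-zonoid transform is $\Lambda(\eta)(v)=\int\relu(\langle v,(1,y)\rangle)\,d\eta(y)$, and the persistence sphere is $S(\mu)=\Lambda(\mu^{\aug})|_{\Ss^2}$ \cite{Peg}. For balanced $\eta$, put
\[
F_\eta(\theta,t):=-\partial_t^+\big[\Lambda(\eta)(-t,\theta)\big]=\eta(\{y:\theta\cdot y>t\}),
\qquad S'(\mu):=F_{\mu^{\aug}}.
\]
As $t$ varies, the direction of $(-t,\theta)$ runs along a meridian of $\Ss^2$. Thus $S'(\mu)$ is a derivative of the homogeneous extension of $S(\mu)$, and $S'$ is again a linear representation. Since $\theta_\#\eta=-\partial_tF_\eta(\theta,\cdot)$, we have
\begin{equation}\label{eq:F}
\|\theta_\#\eta\|_{\KR}=\int|F_\eta(\theta,t)|\,dt,\qquad
\widehat\eta(s\theta)=-is\int F_\eta(\theta,t)e^{-ist}\,dt,
\end{equation}
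where $\widehat\eta(\xi)=\int e^{-i\xi\cdot y}d\eta(y)$. The definition of $F_\eta$ and these identities make sense in every dimension.

\begin{defi}[Shadow Norm]
A finite positive measure $m$ on $\R^2$ \emph{covers} a balanced measure $\eta$ if $|F_\eta(\theta,t)|\,dt\le\theta_\#m$ for almost every $\theta\in\Ss^1$. We set
\[
\|\eta\|_{\sh}:=\inf\{m(\R^2):\ m\text{ covers }\eta\}.
\]
\end{defi}

This quantity is homogeneous and subadditive, and
\begin{equation}\label{eq:shadow}
\Big|\int y\,d\eta(y)\Big|\le\|\eta\|_{\sh}\le\|\eta\|_{\KR}.
\end{equation}
The first inequality follows from $\theta\cdot\int y\,d\eta=\int F_\eta(\theta,t)\,dt$. For the second, length measure on the segment $[x,y]$ covers $\delta_x-\delta_y$, and we integrate over an optimal coupling.

\section{Admissible Target Spaces}\label{sec:targets}

Some hypothesis on the target is needed, since Kantorovich duality gives a linear isometric embedding into $\ell^\infty$. Ours says that if vectors nearly attain equality in the triangle inequality, then conjugating the coefficients of a linear combination nearly preserves its norm.

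\begin{defi}[Real Faces]
A complex Banach space has \emph{real faces} if its underlying real space has an equivalent norm $\|\cdot\|_\circ$ with the following property. For every $k$, every $\alpha\in\C^k$ and every $\eps>0$ there is $K<\infty$ such that, for all vectors $z_1,\dots,z_k$,
\begin{equation}\label{eq:RF}
\bigg|\,\Big\|\sum_j\bar\alpha_jz_j\Big\|-\Big\|\sum_j\alpha_jz_j\Big\|\,\bigg|
\le\eps\sum_j\|z_j\|+K\Big(\sum_j\|z_j\|_\circ-\Big\|\sum_jz_j\Big\|_\circ\Big).
\end{equation}
A real Banach space is \emph{admissible} if it embeds real-linearly and isometrically into a complex space with real faces.
\end{defi}

We call the last bracket the \emph{defect}. By homogeneity, the condition is equivalent to the following one: for each $\alpha$, the left side of \eqref{eq:RF} tends to zero along every bounded sequence of $k$-tuples whose defect tends to zero.

Recall that $Y$ has finite cotype if, for some $q,M<\infty$, one has $(\sum\|y_i\|^q)^{1/q}\le M\,\mathbb E\|\sum\pm y_i\|$ for all finite families, with independent random signs. In a Banach lattice this implies
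\begin{equation}\label{eq:lowerq}
\Big(\sum_i\|y_i\|^q\Big)^{1/q}\le M\Big\|\sum_iy_i\Big\|\qquad\text{whenever all }y_i\ge0.
\end{equation}

\begin{prop}\label{prop:admissible}
The following spaces are admissible:
\begin{enumerate}
\item the trace class, with the nuclear norm;
\item every Banach lattice satisfying \eqref{eq:lowerq}, hence every Banach lattice of finite cotype;
\item every space with an equivalent uniformly convex norm;
\item for admissible $Y$, closed subspaces of $Y$, the spaces $L^1(\sigma;Y)$, and all ultraproducts of spaces $L^1(\sigma_i;Y)$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Proof of (1).} Take $\|\cdot\|_\circ=\|\cdot\|$. By density it suffices to treat square matrices. Let $s=\sum\|z_j\|$ and let $\delta$ be the defect. Multiplying all $z_j$ by one unitary matrix, we may assume $\sum z_j\ge0$. Then $\delta=\sum(\|z_j\|-\operatorname{Re}\tr z_j)$. If $z=v|z|$ with $v$ unitary, then
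\[
\big\|z-|z|\big\|\le\big\|(v-I)|z|^{1/2}\big\|_{\rm HS}\big\||z|^{1/2}\big\|_{\rm HS}
=\sqrt{2(\|z\|-\operatorname{Re}\tr z)\,\|z\|}.
\]
Hence $\sum\|z_j-|z_j|\|\le\sqrt{2s\delta}$. The matrices $\sum\bar\alpha_j|z_j|$ and $\sum\alpha_j|z_j|$ are adjoint, so they have the same norm. The left side of \eqref{eq:RF} is therefore at most
\begin{equation}\label{eq:matrix}
2\|\alpha\|_\infty\sqrt{2s\delta}\le\|\alpha\|_\infty(\eps s+2\delta/\eps)\qquad\text{for every }\eps>0.
\end{equation}

\step{Proof of (2).} Use the lattice complexification, in which $\|z\|=\||z|\|$, and put
\[
\|z\|_\circ=\sup\Big\{\Big(\sum\|y_i\|^q\Big)^{1/q}:\ y_i\ge0,\ \sum y_i\le|z|\Big\}.
\]
This is a norm, by Riesz decomposition and Minkowski's inequality. It lies between $\|z\|$ and $M\|z\|$, and $\|a\|_\circ^q+\|b\|_\circ^q\le\|a+b\|_\circ^q$ for $a,b\ge0$. Consider the positive elements $s=\sum|z_j|$ and $\delta=s-|\sum z_j|$. By Kakutani's theorem, the ideal generated by $s$ is a lattice of continuous functions \cite[Section~1.b]{LT}. Applying the $1\times1$ case of \eqref{eq:matrix} pointwise bounds the left side of \eqref{eq:RF} by $\|\alpha\|_\infty(\eps\|s\|+2\|\delta\|/\eps)$. Finally,
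\[
\|\delta\|^q\le\|s\|_\circ^q-\Big\|\sum z_j\Big\|_\circ^q\le\Big(\sum\|z_j\|_\circ\Big)^q-\Big\|\sum z_j\Big\|_\circ^q,
\]
which tends to zero along bounded tuples with vanishing defect.

\step{Proof of (3).} Complexify by $\|a+ib\|=\max_t\|a\cos t+b\sin t\|$. The result is isomorphic to $Y\oplus_2Y$, so it has an equivalent uniformly convex norm $\|\cdot\|_\circ$. Write $\sum z_j=\|\sum z_j\|_\circ u$ with $\|u\|_\circ=1$, and let $\lambda$ be a real functional norming $u$. Each $\|z_j\|_\circ-\lambda(z_j)$ is at most the defect. Along bounded tuples with vanishing defect, uniform convexity thus gives $z_j-\|z_j\|_\circ u\to0$. For real multiples of one vector, the left side of \eqref{eq:RF} is zero.

\step{Proof of (4).} Inequality \eqref{eq:RF} and the equivalence of the two norms are preserved, with their constants, under restriction, integration and ultralimits.
\end{proof}

\section{Universality Results}\label{sec:universal}

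We first attach a seminorm to the blow-ups of a Lipschitz map and find its symmetries. We then use these symmetries to reassemble a balanced measure from any measure that covers it.

\subsection{Blow-ups and the Beurling Transform}

In this subsection $Y$ is a separable complex space with real faces, and $\varphi:\R^2\to Y$ is bounded and $L$-Lipschitz. For a complex measure $\eta$ with zero mass and finite first moment, put
\[
A_{x,r}\eta=\frac1r\int\varphi(x+ry)\,d\eta(y),\qquad
p_x(\eta)=\limsup_{r\downarrow0}\frac{\|A_{x,r}\eta\|+\|A_{x,r}\bar\eta\|}{2}.
\]
Then $p_x$ is a complex seminorm and
\begin{equation}\label{eq:moment}
p_x(\eta)\le L\int|y|\,d|\eta|(y).
\end{equation}
In particular it is continuous on Schwartz functions of mean zero.

For $w\in\C^2$, let $D_w=w_1\partial_1+w_2\partial_2$, and for a Schwartz function $\rho$ let $T_w\rho=\int\varphi\,D_w\rho$. Moving difference quotients from $\rho$ to $\varphi$ gives
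\begin{equation}\label{eq:T}
\|T_w\rho\|\le L(|w_1|+|w_2|)\|\rho\|_{L^1},
\end{equation}
so $T_w$ extends to $L^1(\R^2;\C)$. A change of variables gives $A_{x,r}(D_w\rho)=T_w(\rho_{x,r})$. Hence the right side of \eqref{eq:T} also bounds $p_x(D_w\rho)$.

\begin{lem}[Conjugate Directions]\label{lem:conj}
For almost every $x$, we have $p_x(D_w\rho)=p_x(D_{\bar w}\rho)$ for all $w\in\C^2$ and all complex Schwartz functions $\rho$.
\end{lem}

\begin{proof}
Choose real-linear functionals $\lambda_1,\lambda_2,\dots$ with $\|z\|_\circ=\sup_i\lambda_i(z)$. Fix $w$. By \eqref{eq:T}, there are uniformly bounded measurable functions $h_i$ with $\lambda_i(T_w\rho)=\int h_i\rho$ for real $\rho\in L^1$. Put $h=\sup_ih_i$. For $\rho\ge0$ and all $i$,
\[
\int h_i\rho\le\|T_w\rho\|_\circ\le\int h\rho.
\]
If $x$ is a Lebesgue point of $h$ and of every $h_i$, it follows that
\[
\big\|T_w\big((\mathbf 1_E)_{x,r}\big)\big\|_\circ\longrightarrow h(x)\,|E|\qquad(r\downarrow0)
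\]
for every bounded measurable set $E$. The limit is additive in $E$. So, for disjoint bounded sets $E_1,\dots,E_k$, the vectors $z_j=T_w((\mathbf 1_{E_j})_{x,r})$ are bounded and their defect tends to zero. By \eqref{eq:RF},
\begin{equation}\label{eq:conj}
\|T_w(\bar\rho_{x,r})\|-\|T_w(\rho_{x,r})\|\longrightarrow0
\end{equation}
for $\rho=\sum\alpha_j\mathbf 1_{E_j}$. For almost every $x$ this holds for all $w$ in a countable dense subset of $\C^2$. By \eqref{eq:T} and density, it then holds for all $w$ and all $\rho\in L^1$.

Since the conjugate of $D_w\rho$ is $D_{\bar w}\bar\rho$, we have
\begin{align*}
2p_x(D_w\rho)&=\limsup_{r\downarrow0}\big(\|T_w(\rho_{x,r})\|+\|T_{\bar w}(\bar\rho_{x,r})\|\big),\\
2p_x(D_{\bar w}\rho)&=\limsup_{r\downarrow0}\big(\|T_w(\bar\rho_{x,r})\|+\|T_{\bar w}(\rho_{x,r})\|\big).
\end{align*}
These agree by \eqref{eq:conj}, applied to $w$ and to $\bar w$.
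\end{proof}

Identify $\R^2$ with $\C$, keeping the dot for the real scalar product. Let $\mathcal S_0$ be the space of functions $\psi$ with $\widehat\psi\in C_c^\infty(\R^2\setminus\{0\})$. For a complex function $g\in C^\infty(\Ss^1)$, define $M_g:\mathcal S_0\to\mathcal S_0$ by
\[
\widehat{M_g\psi}(\xi)=g(\xi/\bar\xi)\,\widehat\psi(\xi).
\]
The choices $g(\zeta)=\zeta^{\pm1}$ give the Beurling transform and its inverse.

\begin{lem}[Directional Multipliers]\label{lem:mult}
At every point $x$ given by Lemma~\ref{lem:conj},
\[
p_x(M_g\psi)\le\|g\|_\infty\,p_x(\psi)\qquad\text{for all }g\in C^\infty(\Ss^1),\ \psi\in\mathcal S_0.
\]
\end{lem}

\begin{proof}
Let $|a|<1$ and $w=(1-a,\,i(1+a))$. The symbols of $D_w$ and $D_{\bar w}$ are $i(\xi-a\bar\xi)$ and $i(\bar\xi-\bar a\xi)$. They do not vanish for $\xi\ne0$, and their ratio is $b_a(\xi/\bar\xi)$, where
\[
b_a(\zeta)=\frac{\zeta-a}{1-\bar a\zeta}.
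\]
Every $\psi\in\mathcal S_0$ can thus be written as $D_{\bar w}\rho$ with $\rho\in\mathcal S_0$, and then $M_{b_a}\psi=D_w\rho$. By Lemma~\ref{lem:conj}, the bijection $M_{b_a}$ preserves $p_x$. A rational function of modulus one on $\Ss^1$ is a unimodular constant times a finite product of factors $b_a^{\pm1}$. Hence its multiplier also preserves $p_x$.

Now let $g$ be a trigonometric polynomial with $\|g\|_\infty<1$. We use the classical averaging formula associated with the Russo--Dye theorem and with \cite{Fis}:
\[
g=\frac1{2\pi}\int_0^{2\pi}u_t\,dt,\qquad u_t=\frac{g+e^{it}}{1+e^{it}\bar g}.
\]
It is the mean value property in the variable $e^{it}$. Each $u_t$ has modulus one on $\Ss^1$, and is rational because $\bar\zeta=1/\zeta$ there. The map $t\mapsto M_{u_t}\psi$ is continuous into Schwartz space, so $p_x(M_g\psi)\le p_x(\psi)$. The general case follows by scaling and by the density of trigonometric polynomials in $C^\infty(\Ss^1)$.
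\end{proof}

\subsection{Main Universality Result}

\begin{theorem}[Universality]\label{thm:universal}
There is an absolute constant $C_0$ with the following property. Let $Y$ be admissible, let $\Omega\subset\R^2$ be open, and let $\varphi:\Omega\to Y$ be $L$-Lipschitz. Then for almost every $x\in\Omega$ and every balanced measure $\eta$,
\[
\limsup_{r\downarrow0}\frac1r\Big\|\int\varphi(x+ry)\,d\eta(y)\Big\|\le C_0\,L\,\|\eta\|_{\sh}.
\]
The exceptional set does not depend on $\eta$.
\end{theorem}

\begin{proof}
The claim is local. Composing $\varphi$ with the nearest-point projection onto a closed disc in $\Omega$, and passing to the closed complex span of its range, we may assume the setting of the previous subsection. Fix $x$ as in Lemma~\ref{lem:conj} and write $p=p_x$. Since $\eta$ is real, the left side of the claim is $p(\eta)$. Let $m$ cover $\eta$.

\step{Step 1: smooth the covering.}
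For an absolutely continuous measure $m'$, let $\mathcal Rm'(\theta,\cdot)$ denote the density of $\theta_\#m'$. Let $0<\eps<1$ and $\eta_\eps=\eta*\gamma_\eps$. Choose $T$, independent of $\eps$, such that $F_{\eta_\eps}$ vanishes for $|t|\ge T-1$. Fix a nonnegative $m_0\in C_c^\infty(\R^2)$ with $\mathcal Rm_0\ge1$ for $|t|\le T$.

Convolving the covering inequality with $\theta_\#\gamma_\eps$ gives $|F_{\eta_\eps}|\le\mathcal R(m*\gamma_\eps)$, and this holds everywhere by continuity. If $m'$ is the restriction of $m$ to a large enough disc, then $\mathcal R(m'*\gamma_\eps)\ge\mathcal R(m*\gamma_\eps)-\eps/2$. Hence
\[
m_\eps:=m'*\gamma_\eps+\eps m_0\in C_c^\infty(\R^2)
\]
satisfies $\mathcal Rm_\eps\ge|F_{\eta_\eps}|+\eps/2$ for $|t|\le T$. We can therefore write $F_{\eta_\eps}=Q\,\mathcal Rm_\eps$, where $Q$ is smooth on $\Ss^1\times\R$ and $|Q|\le1$. Moreover $Q(-\theta,-t)=-Q(\theta,t)$, because $\eta_\eps$ has mass zero.

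\step{Step 2: reassemble $\eta$ from the covering.}
For $y\in\R^2$, the function $\theta\mapsto-\bar\theta\,Q(\theta,\theta\cdot y)$ is even. It thus equals $g_y(\theta^2)$ for some $g_y\in C^\infty(\Ss^1)$, which depends smoothly on $y$ and has $\|g_y\|_\infty\le1$. For $\xi=s\theta$ with $s>0$ we have $s=\bar\theta\xi$ and $\xi/\bar\xi=\theta^2$. So \eqref{eq:F} becomes
\[
\widehat{\eta_\eps}(\xi)=-is\int Q(\theta,\theta\cdot y)e^{-i\xi\cdot y}m_\eps(y)\,dy
=\int g_y(\xi/\bar\xi)\;i\xi\,e^{-i\xi\cdot y}\,m_\eps(y)\,dy.
\]
The symbol of $D=\partial_1+i\partial_2$ is $i\xi$. Consequently, for every $\chi\in\mathcal S_0$,
\[
\eta_\eps*\chi=\int M_{g_y}\big[D\chi(\cdot-y)\big]\,m_\eps(y)\,dy.
\]
The integrand is a continuous, compactly supported map into Schwartz space. Lemma~\ref{lem:mult} and \eqref{eq:T} give $p(\eta_\eps*\chi)\le2L\|\chi\|_{L^1}\int m_\eps$. Letting $\eps\downarrow0$ and taking the infimum over $m$, we obtain
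\begin{equation}\label{eq:band}
p(\eta*\chi)\le2L\,\|\chi\|_{L^1}\|\eta\|_{\sh}\qquad(\chi\in\mathcal S_0).
\end{equation}

\step{Step 3: remove the frequency cutoff.}
Fix a real Schwartz function $\kappa$ such that $\widehat\kappa$ has compact support and equals $1$ near the origin. Let $\kappa_s=s^{-2}\kappa(\cdot/s)$. Then $\kappa_s-\kappa_R\in\mathcal S_0$, and
\[
\eta=(\eta-\eta*\kappa_s)+\eta*(\kappa_s-\kappa_R)+\eta*\kappa_R.
\]
Since $\varphi$ is Lipschitz, the first term has seminorm at most $Ls\,|\eta|(\R^2)\int|y||\kappa(y)|\,dy$. By \eqref{eq:band}, the second has seminorm at most $4L\|\kappa\|_{L^1}\|\eta\|_{\sh}$. For the third, let $e=\int y\,d\eta$. Taylor's formula gives $\eta*\kappa_R=-D_e\kappa_R+E_R$, where $E_R$ has mean zero and $\int|y||E_R(y)|\,dy=O(1/R)$. By \eqref{eq:T}, \eqref{eq:shadow} and \eqref{eq:moment},
\[
p(\eta*\kappa_R)\le\sqrt2\,L\|\kappa\|_{L^1}\|\eta\|_{\sh}+O(1/R).
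\]
Letting $s\downarrow0$ and $R\to\infty$ proves the theorem with $C_0=6\|\kappa\|_{L^1}$.
\end{proof}

The shadow norm is, up to $C_0$, exactly the largest quantity that admissible features can detect. It is approached by norms of the half-plane masses themselves.

\begin{prop}[Sharpness for Every Configuration]\label{prop:converse}
For $1<q<\infty$ there are admissible lattices $Y_q$ of functions on $\Ss^1\times\R$ such that $\varphi(x)=F_{\delta_x-\delta_0}$ is $1$-Lipschitz into $Y_q$ and, for all balanced $\eta$ and all $x,r$,
\[
\frac1r\Big\|\int\varphi(x+ry)\,d\eta(y)\Big\|_{Y_q}=\|F_\eta\|_{Y_q},
\qquad\sup_q\|F_\eta\|_{Y_q}=\|\eta\|_{\sh}.
\]
\end{prop}

\begin{proof}
Let $q'=q/(q-1)$. Let $\mathcal P_q$ consist of the nonnegative $\pi\in C_c(\Ss^1\times\R)$ with $\int\pi(\theta,\theta\cdot y)^{q'}d\theta\le1$ for all $y\in\R^2$. Let $Y_q$ be the completion of the bounded, compactly supported measurable functions under the lattice norm
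\[
\|F\|_{Y_q}=\sup_{\pi\in\mathcal P_q}\iint|F|\,\pi\,dt\,d\theta.
\]
If $|F|\,dt\le\theta_\#m$ for almost every $\theta$, then $\|F\|_{Y_q}\le m(\R^2)$. So the norm is finite, $\|F_\eta\|_{Y_q}\le\|\eta\|_{\sh}$, and $\varphi$ is $1$-Lipschitz. The first identity holds because $\mathcal P_q$ is invariant under the substitutions $t\mapsto\theta\cdot x+rt$. If $\pi_i\in\mathcal P_q$, $a_i\ge0$ and $\sum a_i^{q'}=1$, then $\max_ia_i\pi_i\in\mathcal P_q$. This gives \eqref{eq:lowerq} with $M=1$, so $Y_q$ is admissible.

Put $s=\sup_q\|F_\eta\|_{Y_q}$. For nonnegative $\pi\in C_c$, let $\pi^*(y)=\int\pi(\theta,\theta\cdot y)\,d\theta$, a function in $C_0(\R^2)$. Since $\pi^{q'}\le\|\pi\|_\infty^{q'-1}\pi$, letting $q\to\infty$ gives $\iint|F_\eta|\pi\le s\max\pi^*$. Apply the minimax theorem on the weak-$*$ compact convex set of positive measures of mass at most $s$. It yields one such measure $m$ with $\iint|F_\eta|\pi\le\int\pi^*dm$ for all $\pi$. Thus $m$ covers $\eta$, and $\|\eta\|_{\sh}\le s$.
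\end{proof}

\section{Distortion Results}\label{sec:distortion}

By Theorem~\ref{thm:universal}, a configuration with small shadow norm and large transport cost is hard for all admissible representations at once. We construct two such configurations, and then prove the matching upper bound.

\subsection{Test Configurations}

The first example uses arbitrary weights.

\begin{lem}[Three Lines]\label{lem:lines}
For every integer $k\ge1$ there is a balanced measure $\eta$ with at most $6(k^2+1)$ atoms such that $\|\eta\|_{\sh}\le30$ and $\|\eta\|_{\KR}\ge2k-6$.
\end{lem}

\begin{proof}
Let $u_1,u_2,u_3$ be the cube roots of unity and $R=e^k$. For a function $G$ of bounded variation supported in $[1,R]$, define a balanced measure by
\[
\int f\,d\eta_G=\sum_{j=1}^3\int G(s)\,\frac{d}{ds}\big[f(su_j)-f(-su_j)\big]\,ds.
\]
Then $\|\eta_G\|_{\KR}\le6\|G\|_{L^1}$. Take first $G_0(s)=s^{-1}\mathbf 1_{[1,R]}(s)$. The $3$-Lipschitz function $f(\rho e^{i\alpha})=\rho\cos3\alpha$ has integral $6k$, so $\|\eta_{G_0}\|_{\KR}\ge2k$. With $a_j=\theta\cdot u_j$, for almost every $t>0$,
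\[
F_{\eta_{G_0}}(\theta,t)=\frac1t\sum_{j=1}^3a_j\mathbf 1_{\{|a_j|\le t\le R|a_j|\}}.
\]
This is always at most $3$ in absolute value, and it vanishes for $t>R$. For $1<t\le R$, the identity $\sum a_j=0$ turns it into $-t^{-1}\sum_ja_j\mathbf 1_{\{R|a_j|<t\}}$, which is at most $3/R$ in absolute value. The case $t<0$ is symmetric. Hence
\[
|F_{\eta_{G_0}}(\theta,t)|\le3\cdot\mathbf 1_{\{|t|\le1\}}+\tfrac3R\mathbf 1_{\{|t|\le R\}}.
\]
The sum of two uniform measures of mass $12$, on the centered discs of radii $2$ and $2R$, therefore covers $\eta_{G_0}$.

Finally let $G=e^{-i/k}$ on $[e^{(i-1)/k},e^{i/k})$, for $1\le i\le k^2$. Then $0\le G_0-G\le G_0/k$ almost everywhere, so $\|\eta_G-\eta_{G_0}\|_{\KR}\le6$. By \eqref{eq:shadow}, $\eta=\eta_G$ has the required properties.
\end{proof}

For diagrams we need unit weights. Let $k\ge2$ be even and put
\[
\zeta=\sum_{i,j=1}^k(-1)^{i+j}\delta_{(i,j)},\qquad
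H(v)=\sup_{s\in\R}\big|\zeta(\{y:v\cdot y>s\})\big|\quad(v\ne0).
\]
Since $\zeta$ is balanced and finitely supported, $H(\lambda v)=H(v)$ for all real $\lambda\ne0$.

\begin{lem}[Checkerboard Discrepancy]\label{lem:disc}
We have $\int_{\Ss^1}H(\theta)\,d\theta\le C\log^2k$.
\end{lem}

\begin{proof}
By symmetry it suffices to bound $\int_{-1}^1H(1,\alpha)\,d\alpha$. The sum of $(-1)^i$ over the integers $1\le i\le\min(u,k)$ equals $-1$ if $0\le u<k$ and $\lfloor u\rfloor$ is odd, and equals $0$ otherwise. Therefore
\[
\zeta(\{i+\alpha j\le s\})=-\sum_{j\in I}(-1)^j\,\mathbf 1\Big\{\frac{s-\alpha j}2\in\big[\tfrac12,1\big)+\mathbb Z\Big\},
\]
where $I=\{1\le j\le k:0\le s-\alpha j<k\}$ is an interval of integers. The even and the odd $j\in I$ give two arithmetic progressions of step $-\alpha$, whose lengths are at most $k$ and differ by at most one.

The Erd\H os--Tur\'an inequality \cite[Chapter~2]{KN} says that the number of reals $x_1,\dots,x_\ell$ lying in an arc $J\subset\R/\mathbb Z$ differs from $\ell|J|$ by at most
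\[
C\Big(\frac\ell k+\sum_{h=1}^k\frac1h\Big|\sum_{l=1}^\ell e^{2\pi ihx_l}\Big|\Big).
\]
Apply it to both progressions. The main terms cancel up to $1/2$, and summing the geometric series gives
\[
H(1,\alpha)\le C+C\sum_{h=1}^k\frac1h\min\Big\{k,\frac1{\dist(h\alpha,\mathbb Z)}\Big\}.
\]
Each minimum has integral $O(\log k)$ over $[-1,1]$.
\end{proof}

The lines on which the checkerboard has large discrepancy come in parallel families. A projective map turns each family into a pencil through one point, and mass placed near that point covers the whole pencil.

\begin{lem}[Projective Checkerboard]\label{lem:checker}
For every even $k\ge2$ there are counting measures $\mu,\nu$ on $\R^2$, with $k^2/2$ points each, such that
\[
\|\mu-\nu\|_{\KR}\ge ck,\qquad\|\mu-\nu\|_{\sh}\le C\log^3k.
\]
\end{lem}

\begin{proof}
\textbf{Step 1: construct the measures.}
Let $O$ be a uniformly random rotation and $y_0$ the center of the grid. Let $\zeta_O$ be the image of $\zeta$ under $y\mapsto(0,2)+k^{-1}O(y-y_0)$. It is supported in the unit disc centered at $(0,2)$. Put
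\[
P(y)=(y_1/y_2,\ 1/y_2),\qquad\eta=P_\#\zeta_O,\qquad\mu=\eta^+,\quad\nu=\eta^-.
\]
The measure $\eta$ is supported in $[-1,1]\times[\frac13,1]$, and $P^{-1}=P$ is Lipschitz on this rectangle. The atoms of $\eta$ are therefore $c/k$-separated, and $\|\eta\|_{\KR}\ge ck$.

For $y_2>0$, the inequality $\theta\cdot P(y)>t$ is equivalent to $(\theta_1,-t)\cdot y>-\theta_2$. Thus, for $\theta_1\ne0$,
\begin{equation}\label{eq:pencil}
|F_\eta(\theta,t)|\le h(t/\theta_1)\,\mathbf 1_{\{|t|\le2\}},\qquad h(u):=H\big(O^{-1}(1,-u)\big).
\end{equation}

\step{Step 2: treat nearly horizontal lines.}
Call a unit vector critical if it is orthogonal to the difference of two distinct grid points. There are at most $4k^2$ critical vectors. Between consecutive ones, the order of the projected grid points is constant, and so is $H$. Let $U=16k^2$. With probability greater than $1/2$, the vector $O^{-1}(0,1)$ makes an angle greater than $1/U$ with every critical vector. On this event,
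\[
h(u)=h_\infty:=H\big(O^{-1}(0,1)\big)\qquad\text{for all }|u|>U.
\]

\step{Step 3: build the covering.}
Let $m_1$ be the measure on the segment $\{(u,0):|u|\le U\}$ with linear density $\min\{1,2/|u|\}\,h(u)$. Let $m_2$ be $h_\infty$ times Lebesgue measure on the centered disc of radius $3$. Suppose $|t|\le2$ and put $u=t/\theta_1$, so that $|\theta_1|\le\min\{1,2/|u|\}$. If $|u|\le U$, the density of $\theta_\#m_1$ at $t$ is
\[
|\theta_1|^{-1}\min\{1,2/|u|\}\,h(u)\ge h(u).
\]
In all cases, the density of $\theta_\#m_2$ at $t$ is at least $h_\infty$. By \eqref{eq:pencil}, $m=m_1+m_2$ covers $\eta$ on the event of Step~2.

By Lemma~\ref{lem:disc}, $h_\infty$ and each $h(u)$ have expectation at most $C\log^2k$. Hence
\[
\mathbb E\,m(\R^2)\le C\log U\,\log^2k\le C\log^3k.
\]
By Markov's inequality, some rotation in the event of Step~2 gives a mass at most twice this expectation.
\end{proof}

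\subsection{An Inverse Estimate for Persistence Spheres}

The mixed-norm space $Z_d=L^2(\Ss^{d-1};L^1(\R))$ is a Banach lattice satisfying \eqref{eq:lowerq} with $q=2$ and $M=1$. It is therefore admissible.

\begin{prop}\label{prop:upper}
Let $d\ge2$ and let $\eta$ be the difference of two counting measures of mass $n$ on $\R^d$. Then
\[
\|F_\eta\|_{Z_d}\le\|\eta\|_{\KR}\le C_d\sqrt n\,\log(2n)\,\|F_\eta\|_{Z_d}.
\]
\end{prop}

\begin{proof}
The first inequality follows from \eqref{eq:F}. Let $W=\|\eta\|_{\KR}>0$. The transport cost for the metric $\min\{|x-y|,W\}$ is still $W$. Indeed, some optimal plan is a matching, and a matching either contains an edge of length at least $W$ or has unchanged cost. By duality there is a $1$-Lipschitz $f:\R^d\to[0,W]$ with $\int f\,d\eta=W$.

Let $r_j=2^{-j}W$, $f_j=f*\gamma_{r_j}$ and $J=\lceil\log_2(4n)\rceil$. Since $|f-f_J|\le W/(4n)$, we have $\int f_J\,d\eta\ge W/2$. Write $f_J=\sum_{j=0}^Jg_j$, with $g_0=f_0$ and $g_j=f_j-f_{j-1}$. Then $\|\partial^\alpha g_j\|_\infty\le C_{d,\alpha}r_j^{1-|\alpha|}$ for every multi-index $\alpha$, including $\alpha=0$.

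Fix $j$ and write $r=r_j$. Let $E$ be the $r$-neighborhood of $\supp\eta$ and put $g=g_j\cdot(\mathbf 1_E*\gamma_r)$. This function equals $g_j$ on $\supp\eta$, obeys derivative bounds of the same form, and has support of volume at most $C_dnr^d$. Plancherel's theorem and \eqref{eq:F} give, respectively,
\[
\int|\widehat g|^2(1+r|\xi|)^{2d+2}d\xi\le C_d\,n\,r^{d+2},\qquad
\int\frac{|\widehat\eta|^2}{(1+r|\xi|)^{2d+2}}\,d\xi\le C_d\,r^{-d-2}\|F_\eta\|_{Z_d}^2.
\]
By Cauchy--Schwarz, $|\int g_j\,d\eta|\le C_d\sqrt n\,\|F_\eta\|_{Z_d}$. Summing over $j$ finishes the proof.
\end{proof}

\subsection{Main Distortion Result}

\begin{theorem}[Optimal Distortion]\label{thm:distortion}
There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$.
\begin{enumerate}
\item Every linear representation with values in an admissible space has distortion at least $c\sqrt n/\log^3n$ on $\D_n$. It has distortion at least $c\sqrt n$ on positive measures with at most $n$ atoms.
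\item The linear representation $S':\D\to L^2(\Ss^1;L^1(\R))$ has distortion at most $C\sqrt n\log n$ on $\D_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi$ have lower and upper constants $a,b$ on one of the two classes in (1). Then $\varphi$ is $b$-Lipschitz, and we fix a point $x\in X$ given by Theorem~\ref{thm:universal}. Suppose $\eta$ is balanced and $\eta_{x,r}^\pm$ belong to the class for small $r$. By \eqref{eq:small},
\[
\frac a{\sqrt2}\|\eta\|_{\KR}\le\limsup_{r\downarrow0}\frac1r\big\|\Phi(\eta^+_{x,r})-\Phi(\eta^-_{x,r})\big\|\le C_0\,b\,\|\eta\|_{\sh}.
\]
For $\D_n$, use Lemma~\ref{lem:checker} with the largest even $k$ such that $k^2\le2n$. For weighted measures and large $n$, use Lemma~\ref{lem:lines} with the largest $k$ such that $6(k^2+1)\le n$. Small $n$ is absorbed in $c$, since distortion is at least one.

For (2), $\mu^{\aug}-\nu^{\aug}$ is the difference of two counting measures of equal mass at most $2n$. Combine Proposition~\ref{prop:upper} with \eqref{eq:aug}.
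\end{proof}

The target and the features in (1) may depend on $n$, whereas $S'$ does not. The same bounds hold for $n$-point clouds in $\R^d$ for every $d\ge2$, with $C$ depending on $d$: for the lower bound, restrict to a plane.

\begin{rmk}[The choice of norm]
Neither norm used in \cite{Peg} attains the exponent $1/2$. The $L^2(\Ss^2)$ norm has infinite distortion, by the differentiability obstruction recalled in the introduction. For the uniform norm, place $4\lfloor n/2\rfloor$ points with small spacing $h$ on a segment in $X$, with signs $+,-,-,+$ repeated. Each block of four annihilates affine functions, and the integrand defining $S(\cdot)(v)$ has at most two kinks on the segment. The two spheres are thus within $Ch$, while $\POT_1\ge cnh$. Since $\|S(\mu)\|_\infty=\sqrt2\POT_1(\mu,0)$ \cite{Peg}, the distortion is at least $cn$.
\end{rmk}

\section{$L^1$ Results}\label{sec:L1}

For $L^1$ targets we can identify an exact minimizer. Put
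\[
\SW(\eta)=\int_{\Ss^{d-1}}\|\theta_\#\eta\|_{\KR}\,d\theta=\|F_\eta\|_{L^1},\qquad\beta_d=\int_{\Ss^{d-1}}|\theta_1|\,d\theta.
\]
The sliced Wasserstein distance $\SW$ is induced by the $L^1$-valued feature map $x\mapsto F_{\delta_x-\delta_0}$. It satisfies $\SW(\eta)\le\beta_d\|\eta\|_{\KR}$, with equality for $\eta=\delta_x-\delta_y$. On counting measures of mass $n$, its distortion with respect to $\|\cdot\|_{\KR}$ is therefore
\[
\Sigma_{n,d}=\beta_d\sup_{\mu\ne\nu}\frac{\|\mu-\nu\|_{\KR}}{\SW(\mu-\nu)}.
\]

\begin{theorem}[Slicing is Optimal]\label{thm:L1}
Let $d\ge2$, let $\Omega\subset\R^d$ be open, and let $\varphi:\Omega\to L^1(\sigma)$ be $L$-Lipschitz. For every closed ball $B\subset\Omega$ and every finitely supported balanced measure $\eta$,
\begin{equation}\label{eq:L1}
\limsup_{r\downarrow0}\frac1{|B|}\int_B\int_{\mathrm O(d)}\frac1r\Big\|\int\varphi(x+rOy)\,d\eta(y)\Big\|\,dO\,dx\le\frac L{\beta_d}\SW(\eta),
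\end{equation}
where $dO$ is Haar probability measure. Consequently, the least distortion of a linear $L^1$ embedding of the counting measures of mass $n$ on $\Omega$ is exactly $\Sigma_{n,d}$.
\end{theorem}

\begin{proof}
We use basic facts on functions of bounded variation \cite[Chapter~3]{AFP}. Step~1 is in the spirit of D\'avila's formula \cite{Dav}. Let $B'$ be an open ball containing $B$, with closure in $\Omega$, and let $C_\eta=\int|y|\,d|\eta|$.

\step{Step 1: a scalar estimate.}
Let $f\in BV(B')$ and write $Df=\mathbf n\,|Df|$ with $|\mathbf n|=1$. For compact $E\subset B$, put
\[
I_r(f,E)=\int_E\int_{\mathrm O(d)}\frac1r\Big|\int f(x+rOy)\,d\eta(y)\Big|\,dO\,dx.
\]
If $|a|,|b|<\rho$ and the $\rho$-neighborhood $E^\rho$ lies in $B'$, then
\begin{equation}\label{eq:BV}
\int_E|f(x+a)-f(x+b)|\,dx\le|(a-b)\cdot Df|(E^\rho).
\end{equation}
In particular $I_r(f,B)\le C_\eta|Df|(B')$ for all $r$ below a threshold independent of $f$.

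Fix $\theta\in\Ss^{d-1}$. Decompose $O_\#\eta$ into weighted differences of two Dirac masses, by first moving each atom orthogonally to the line $\R\theta$ and then transporting optimally along that line. The first moves are orthogonal to $\theta$ and have total cost at most $C_\eta$. The second moves have total cost $\|\theta_\#O_\#\eta\|_{\KR}$, whose average over $O$ is $\SW(\eta)$. For $v\perp\theta$ we have $|v\cdot\mathbf n|\le|v||\mathbf n-\theta|$. Applying \eqref{eq:BV} to each move gives
\[
\limsup_{r\downarrow0}I_r(f,E)\le\SW(\eta)\,|Df|(E)+C_\eta\int_E|\mathbf n-\theta|\,d|Df|.
\]
Cut $B$ into pieces $E$ by a cubical grid whose faces are $|Df|$-null, and choose $\theta$ separately on each piece. As the mesh tends to zero, such piecewise constant unit vectors approximate $\mathbf n$ in $L^1(|Df|)$. Summing over the pieces, we conclude that
\[
\limsup_{r\downarrow0}I_r(f,B)\le\SW(\eta)\,|Df|(B).
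\]

\step{Step 2: integrate over the coordinates.}
The range of $\varphi$ is separable, so we may assume that $\sigma$ is $\sigma$-finite and choose a jointly measurable version $f_\omega(x)=\varphi(x)(\omega)$. For small $\eps$, the map $\varphi*\gamma_\eps$ is $L$-Lipschitz on $B'$. Hence $\int|v\cdot\nabla(f_\omega*\gamma_\eps)(x)|\,d\sigma(\omega)\le L$ for every unit vector $v$. Average over $v$, integrate over $B'$, and let $\eps\downarrow0$. Lower semicontinuity of the variation and Fatou's lemma give
\[
\int|Df_\omega|(B')\,d\sigma(\omega)\le L|B'|/\beta_d.
\]
The double integral in \eqref{eq:L1} equals $\int I_r(f_\omega,B)\,d\sigma(\omega)$, and its integrand is dominated by $C_\eta|Df_\omega|(B')$. By Step~1 and the reverse Fatou lemma, its upper limit is at most $\SW(\eta)L|B'|/\beta_d$. Shrinking $B'$ to $B$ proves \eqref{eq:L1}.

\step{Step 3: compare distortions.}
If a linear embedding has constants $a,b$, then its feature map is $b$-Lipschitz. For counting measures $\mu,\nu$ of mass $n$ on $\R^d$, inequality \eqref{eq:L1} gives $a\|\mu-\nu\|_{\KR}\le b\SW(\mu-\nu)/\beta_d$. Hence $b/a\ge\Sigma_{n,d}$, and slicing attains this value.
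\end{proof}

For diagrams, the diagonal and the ground norm cost only constants. By \eqref{eq:small} and \eqref{eq:L1}, every linear $L^1$ representation has distortion at least $\Sigma_{n,2}/\sqrt2$ on $\D_n$. By \eqref{eq:aug}, the distance $\|S'(\mu)-S'(\nu)\|_{L^1}$, which is the one of \cite{CCO}, has distortion at most $2\sqrt2\,\Sigma_{2n,2}$.

\section{Nonlinear Representations}\label{sec:nonlinear}

The lower bound survives without linearity if the diagrams being compared may share a background and carry a common multiplicity. The proof linearizes by retaining all derivatives of a smoothed map, an idea used in \cite{JMS,GNS}.

\begin{theorem}[Nonlinear Lower Bound]\label{thm:nonlinear}
Let $Y$ be admissible and let $\Psi:(\D,\POT_1)\to Y$ be any $1$-Lipschitz map. For every $n\ge2$ there are $\tau\in\D$, an integer $t\ge1$ and distinct $\mu,\nu\in\D_n$ such that
\[
\|\Psi(\tau+t\mu)-\Psi(\tau+t\nu)\|\le\frac{C\log^3n}{\sqrt n}\,\POT_1(\tau+t\mu,\tau+t\nu).
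\]
\end{theorem}

\begin{proof}
By \eqref{eq:aug}, $t\POT_1(\mu,\nu)\le2\sqrt2\POT_1(\tau+t\mu,\tau+t\nu)$. It therefore suffices to assume that
\[
\|\Psi(\tau+t\mu)-\Psi(\tau+t\nu)\|\ge a\,t\POT_1(\mu,\nu)
\]
for some $a>0$ and all such $\tau,t,\mu,\nu$, and to prove that $a\le C\log^3n/\sqrt n$. We may assume $\Psi(0)=0$.

\step{Step 1: pass to real weights.}
Let $Y_1$ be an ultrapower of $Y$ along a free ultrafilter on the positive integers. For a finitely supported positive measure $\tau$ on $X$, put $\Psi_1(\tau)=(t^{-1}\Psi(\lfloor t\tau\rfloor))_t\in Y_1$, where each weight is rounded down. This map is $1$-Lipschitz. Since $\lfloor t(\tau+\mu)\rfloor=\lfloor t\tau\rfloor+t\mu$, we also have
\[
\|\Psi_1(\tau+\mu)-\Psi_1(\tau+\nu)\|\ge a\POT_1(\mu,\nu)\qquad(\mu,\nu\in\D_n).
\]

\step{Step 2: linearize on a finite set.}
Fix a finite set $E\subset X$ and identify positive measures on $E$ with $[0,\infty)^E$. Let $G$ be the mollification of $\Psi_1$ at a scale $\eps<1/2$. It is smooth on $(\frac12,\infty)^E$ and uniformly within $O(\eps)$ of $\Psi_1$. Here implied constants may depend on $E$ and $n$. From $\POT_1(\tau+s\mu,\tau+s\nu)\le s\POT_1(\mu,\nu)$ we get
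\[
\|dG(\tau)(\mu-\nu)\|\le\POT_1(\mu,\nu).
\]
Give $U=[1,R]^E$ normalized Lebesgue measure, and define the linear map
\[
\Phi_E(\mu)=\big(\tau\mapsto dG(\tau)\mu\big)\in L^1(U;Y_1).
\]
It is $1$-Lipschitz for $\POT_1$. For $\mu,\nu\in\D_n$ supported in $E$,
\begin{align*}
a\POT_1(\mu,\nu)-O(\eps)
&\le\int_0^1\int_U\big\|dG\big(\tau+s\mu+(1-s)\nu\big)(\mu-\nu)\big\|\,d\tau\,ds\\
&\le\|\Phi_E(\mu)-\Phi_E(\nu)\|+O(1/R),
\end{align*}
because a bounded translation changes only a fraction $O(1/R)$ of $U$. There are finitely many such pairs. For small $\eps$ and large $R$, the map $\Phi_E$ thus has lower constant $a/2$ on them.

\step{Step 3: exhaust the half-plane.}
Take an ultrafilter on the finite subsets of $X$ that contains every family $\{E:E\supset E_0\}$. Put $\varphi(x)=(\Phi_E(\delta_x))_E$, with entry zero if $x\notin E$. This defines a linear representation with values in an ultraproduct of the spaces $L^1(U;Y_1)$, which is admissible by Proposition~\ref{prop:admissible}. Its distortion on $\D_n$ is at most $2/a$, and Theorem~\ref{thm:distortion} gives the claim.
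\end{proof}

Since $S'$ is linear, Proposition~\ref{prop:upper} and \eqref{eq:aug} show that Theorem~\ref{thm:nonlinear} is also sharp up to logarithms.

\begin{cor}[Nuclear Norm]\label{cor:nuclear}
Let $Y$ be admissible, for instance the trace class, and let $K\ge1$. There is a finite set of diagrams that admits no embedding into $Y$, linear or not, with distortion at most $K$. The same holds for finitely supported probability measures on $\R^2$ with the $1$-Wasserstein distance.
\end{cor}

\begin{proof}
Otherwise, normalize the embeddings of the finite subsets of $\D$ containing $0$ to be $1$-Lipschitz and to vanish at $0$. Their ultraproduct is a bi-Lipschitz embedding of $\D$ into an ultrapower of $Y$. This contradicts Theorem~\ref{thm:nonlinear} for large $n$.

For the second claim, given diagrams $\mu_1,\dots,\mu_k$, the measures $\mu_i^{\aug}+\sum_j(\pi_\Delta)_\#\mu_j$ are positive and have equal mass. After normalization, \eqref{eq:aug} shows that they reproduce the $\POT_1$ distances with distortion at most $2\sqrt2$.
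\end{proof}

\section{Discussion}\label{sec:discussion}

Among linear representations with admissible targets, no choice of features improves on the half-plane information in a persistence sphere by more than logarithmic factors in worst-case distortion. What matters is the norm placed on the sphere. The distortion is infinite in $L^2(\Ss^2)$, at least linear in $n$ in the uniform norm, and of order $\sqrt n$ up to logarithms after one differentiation.

Two quantitative questions remain. First, the bounds on $\D_n$ in Theorem~\ref{thm:distortion} differ by a factor $\log^4n$, and we do not know the exact order. Second, our lower bounds use arbitrarily small configurations. This is unavoidable, since at a fixed resolution multiscale embeddings have logarithmic distortion \cite{Cha,IT}. A quantitative form of Lemma~\ref{lem:conj} would show how many scales are needed before the $\sqrt n$ barrier appears. It would also give a rate in Corollary~\ref{cor:nuclear}, where it is natural to ask whether the sharp logarithmic bound of \cite{GO} for $L^1$ persists for the nuclear norm.

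\end{document}
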